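# Half Is Not Enough! Lower Bounds for Merging Models with LayerNorm

Claude

*Autonomous unpublished manuscript*

## Abstract

Two ReLU networks of width $h$ can be merged without error into one of the same width once half of the neurons in each are redundant (Stoica et al., 2024). We determine what becomes of this guarantee under LayerNorm. Take two networks with one hidden layer of $r$ neurons, outputs in $[-1,1]$, and standard Gaussian inputs. In the worst case, merging them into one hidden layer with small constant error takes **width $r^{\Theta(r)}$**. The redundancy that guarantees a merge therefore rises from $1/2$ to $1-\Theta\big(\frac{\log h}{h\log\log h}\big)$. The lower bound allows arbitrary weights, so it covers retraining. It also extends to more tasks: for fixed $k>s$, we construct $k$ networks of which a layer with $s$ normalizers and width $r^{cr}$ can serve at most $s$. For bias-free networks with jointly well-conditioned weights, unit gains, and shifts of constant size, an inverse-polynomial feature error persists up to width $2^r$. Finally, for almost all $k$ networks of depth $L$ with no dead layer at a given input, a network of bounded size needs $kL$ LayerNorms to approximate their ensemble arbitrarily well.

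## 1 Introduction

Running a separate model for every task is expensive, and model merging promises to replace them with one. Much of its theory concerns permuting one model's neurons to match another's (Entezari et al., 2022; Ferbach et al., 2024). ZipIt! (Stoica et al., 2024) adds merges *within* each model. Its analysis of two-layer ReLU networks gives an error bound that improves with the fraction $\Gamma$ of redundant neurons and vanishes at $\Gamma\ge1/2$. The vanishing case needs no similarity between the tasks, since the two reduced models fit side by side.

ZipIt! also supplies a rule for LayerNorm, in its Appendix C. The rule merges the gains and shifts and lets the merged layer compute its own statistics. In this paper, we ask whether the redundancy guarantee can be extended to that setting, by this rule or by *any other*. It cannot, and we measure the failure in two ways.

First, we study width, for one hidden layer and Gaussian inputs. We construct two models with $r$ neurons each such that every merge of width up to $r^{cr}$ does essentially **no better than predicting zero** on one of them (Theorem 1). Width $r^{Cr}$ achieves any fixed accuracy for all models with bounded outputs, so the order of the exponent is optimal (Theorem 2). A smaller error remains for ordinary weights, provided they are well conditioned, the models are bias-free with unit gains, and some shifts have constant size (Theorem 3).

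Second, we study depth. Running $k$ models of depth $L$ separately uses $kL$ LayerNorms. For almost all models with an active neuron in each layer at a given input, **not one of these can be saved** by a bounded-size network that reaches arbitrary precision (Theorem 4).

## 2 Related Work

Earlier merging guarantees construct a good merge. We rule out every choice of weights for the merged model.

**Merging Differently Initialized Models.** Entezari et al. (2022) bound the interpolation error of random two-layer networks after permutation, and Stoica et al. (2024) add redundancy. Ferbach et al. (2024) improve the rate, treat deep networks, and prove a lower bound for aligning neurons by permutation. These theorems do not involve LayerNorm.

**Normalization.** The closest observation is due to Mazzawi et al. (2024). They note that block-diagonal fusion breaks at normalization layers, so one must either normalize the blocks separately or change the function. This leaves open whether other weights or more width can repair the fusion. Ni et al. (2025) show that a shallow network with one LayerNorm and *no activation* is not universal, while one with many parallel LayerNorms is. Ni et al. (2026) study approximation power when LayerNorm sits next to an activation. Our merged models have ReLUs and are universal, so our question is quantitative.

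**Depth Separation.** Our hard functions are oscillating radial functions, as in Eldan and Shamir (2016). Daniely (2017) proves a $d^{\Omega(d)}$ lower bound for oscillating functions of an inner product, under a weight bound. Recent work treats Gaussian inputs (Bortolotto et al., 2026) and uses matrix rank to handle unbounded weights (arXiv:2612.41251). Hardness of a single function is not enough here. The merged model chooses its own quadratic statistic, which makes *any one* of our targets easy. We must show that no choice works for all of them.

## 3 Background and Motivation

Let $\sigma$ be the ReLU, and let $P$ subtract the mean from a vector. LayerNorm (Ba et al., 2016) acts on $z\in\mathbb R^r$ by
$$\mathrm{LN}(z)=\gamma\odot\frac{Pz}{t}+\beta,\qquad t=\sqrt{1+\|Pz\|^2/r}.\tag{1}$$
We call $\gamma$ the gain, $\beta$ the shift, and $t$ the *normalizer*. Any positive stabilizing constant reduces to the $1$ in Eq. 1 by rescaling $z$.

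A *model* of depth $L$ and width $r$ consists of $L$ layers $z\mapsto\sigma(\mathrm{LN}(Wz+b))$ with $r$ neurons each, followed by an affine output. A *shallow* model has $L=1$:
$$f(x)=v_0+v^T\sigma(\mathrm{LN}(Wx+b)).$$
Its *features* are the outputs of its hidden neurons. Norms of functions are $L^2$ norms under $x\sim N(0,I_d)$.

**Redundancy.** A model of width $h$ has redundancy $\Gamma$ if it computes the same function as a model of width $r=(1-\Gamma)h$. Every model of width $r$ can be padded to any width $h\ge r$. Replace each pre-activation $z$ by $(\sqrt{h/r}\,Pz,0)$, multiply the gains by $\sqrt{r/h}$, and give the new neurons zero outgoing weights. These neurons are also redundant in the sense of Stoica et al.

**Merges.** A *merge of width $h$ with $s$ normalizers* has one hidden layer of $h$ neurons, split into $s$ separately normalized groups. It has affine heads $g_1,\dots,g_k$, one per task. All its weights are arbitrary. The case $s=1$ keeps the original architecture and includes everything that merge and unmerge matrices can produce.

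**Problems with a Shared Normalizer.** Concatenating the centered pre-activations of two models of equal width gives the normalizer $\sqrt{(t_A^2+t_B^2)/2}$, which in general is correct for neither. A merge could instead spend extra neurons on correcting this, possibly through cancellations between huge weights. A lower bound must exclude all such strategies.

## 4 Cutting the Normalizers

We enlarge the class of merges. Fix polynomials $q_1,\dots,q_s$ of degree at most two. Let $\mathcal G_h$ consist of the sums of $h$ real square-integrable terms, each a function of $q_1(x),\dots,q_s(x)$ and at most two linear forms in $x$. Every head of a merge lies in $\mathcal G_h$, with $q_l=t_l^2$.

**Why should some task be lost?** Given more tasks than normalizers, we find two orthogonal subspaces, with coordinates $a$ and $a'$, between which no $q_l$ has a cross term. The quadratic form of some task still has a large cross term $a^TMa'$.

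**What about huge weights?** After projection onto polynomials of degree below $K$ in $a$, each neuron has rank polynomial in $K$ as a kernel in $(a,a')$. This holds whatever its size. The kernel $e^{\mathrm i a^TMa'}$ has exponentially small operator norm, so it is nearly orthogonal to every kernel of low rank.

**Proposition 1.** *Let $R_1,\dots,R_k$ be symmetric $d\times d$ matrices, and let $X_1,\dots,X_k$ be subspaces of dimension at least $n$. Suppose that, for some $\omega\ge s+1$,*
$$x^TR_jx\ge\omega\|x\|^2\ \text{ on }X_j,\qquad R_jX_l=0\ \text{ for }l\ne j.$$
*Put $m=\lfloor n/(2^{s+1}(s+1)^2)\rfloor$ and assume $m\ge1$. For any $q_1,\dots,q_s$, all but at most $s$ indices $j$ satisfy*
$$\big|\mathbb E[g(x)e^{\mathrm ix^TR_jx}]\big|\le\|g\|\left(\frac{2\|R_j\|_F}{\sqrt K}+\sqrt{hK^{s+3}}\Big(\frac{s+1}{\omega}\Big)^{m/2}\right)\tag{2}$$
*for all integers $h,K\ge1$ and all $g\in\mathcal G_h$.*

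The proof is in Appendix A.

## 5 Results

We state the results here and prove them in Appendices B–E.

### 5.1 The Worst-Case Width

**Theorem 1.** *Fix $k>s\ge1$. There are $c,C>0$ such that, for all large $r$, there are shallow models $f_1,\dots,f_k$ of width $r$ on $\mathbb R^{k\lfloor r/4\rfloor}$ with these properties. Their weights are polynomial in $r$, $|f_j|\le1$, and $\|f_j\|^2=\frac12+o(1)$. Every merge with $s$ normalizers and width $h\le r^{cr}$ has*
$$\|g_j-f_j\|^2\ge\|f_j\|^2-Cr^{-1/4}$$
*for at least $k-s$ indices $j$. When $k=2$ and $s=1$, every head $g$ also satisfies $\|g-\frac12(f_1+f_2)\|^2\ge\frac18-o(1)$.*

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $r\ge2$ and $0<\delta<1/2$. Let $f_1,\dots,f_k$ be shallow models of width $r$ with $|f_j|\le1$, in any input dimension and with any weights. Then some merge with one normalizer and width at most $k(r/\delta)^{Cr}$ has $\|g_j-f_j\|\le\delta$ for all $j$.*

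**Implications.** Fix $k\ge2$ and $\delta<1/2$, and consider shallow models of width $h$ with outputs in $[-1,1]$. We ask what redundancy guarantees error $\delta$ on every task without changing the architecture. Padding and solving $h=r^{\Theta(r)}$ gives the threshold
$$\Gamma^*=1-\Theta\Big(\frac{\log h}{h\log\log h}\Big).\tag{3}$$
Without LayerNorm, redundancy $1-1/k$ gives an exact merge. With it, no constant $\Gamma<1$ is enough.

### 5.2 Well-Conditioned Models

The models in Theorem 1 oscillate by design. The next result needs no such construction. Call a neuron *shifted* if $1/2\le|\beta_i|\le1$.

**Theorem 3.** *Fix $k>s\ge1$ and $\kappa\ge1$. There is $c>0$ such that the following holds for all large $r$. Take $k$ shallow models of width $r$ with $b=0$, $v_0=0$ and unit gains. Suppose their stacked $kr\times d$ weight matrix has $kr$ singular values in $[1/\kappa,\kappa]$. Consider merges with $s$ normalizers and width at most $2^r$.*

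*(a) For every such merge, at least $k-s$ of the models have all their shifted features at distance at least $cr^{-2}$ from every affine function of the merged features.*

*(b) Suppose each model has a shifted neuron, and draw the output weights independently and uniformly from $[-1/\sqrt r,1/\sqrt r]$. With probability at least $0.99$, every such merge has $\|g_j-f_j\|\ge cr^{-5/2}$ for at least $k-s$ indices $j$.*

**Implications.** Stoica et al. draw hidden weights uniformly from $[-1/\sqrt d,1/\sqrt d]$. Such weights meet the singular value condition with high probability once $d$ is a large enough multiple of $kr$ (Vershynin, 2018, Theorem 4.6.1). Part (a) bounds the error of every unmerge matrix. It therefore also applies to a partial zip of deep models that stops after the first layer.

### 5.3 Deep Models

A *circuit* is any acyclic network of affine maps, ReLUs and LayerNorms. Skip connections are unrestricted, and each LayerNorm may act on any list of earlier values.

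**Theorem 4.** *Fix $k,r\ge2$, $L\ge1$ and $x_0\in\mathbb R^d$. Let $f_1,\dots,f_k$ be models of depth $L$ and width $r$, and put $F=\frac1k\sum_jf_j$.*

*(a) The following holds for Lebesgue-almost all parameters for which every layer has a positive feature at $x_0$. For every neighborhood $\Omega$ of $x_0$ and every $\Lambda$, there are $c,C>0$ such that*
$$\sup_\Omega|g-F|\ge c\,h^{-C}$$
*for all $h\ge1$ and all circuits $g$ with fewer than $kL$ LayerNorms, at most $h$ ReLUs, and at most $\Lambda$ ReLUs on any path.*

*(b) For all parameters, a single model with $k$ heads, depth $k(L+2)+1$ and width $O(kr)$ can approximate all the $f_j$ arbitrarily well on any compact set.*

**Implications.** The count in (a) is exact, since the ensemble itself has $kL$ LayerNorms. A merge of the original depth has only $L$, so for these models no redundancy makes its error zero. At bounded width, the depth needed for arbitrary precision lies between $kL$ and $kL+2k+1$.

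## 6 Analysis

**Keeping the Statistics Separate.** With $k$ normalizers, width $kr$ merges $k$ shallow models exactly. With $k-1$ normalizers, Theorem 1 requires width $r^{\Omega(r)}$. One scalar statistic thus separates linear from super-exponential width.

**Other Layers.** Proposition 1 does not use the form of the activation. Theorems 1 and 3 still hold if the merged layer uses RMSNorm or any continuous activation. They do not concern BatchNorm, which is affine at test time and is the normalization in the ResNet experiments of Stoica et al.

**Limitations.** Our constant-error lower bound is for merges with one hidden layer. For deeper merges we prove only Theorem 4, whose exponent $C$ is exponential in $kL$. Theorem 3 excludes zero shifts, and we do not claim that its exponents are optimal. None of our results models training.

## 7 Conclusion

Redundancy makes room for a second model's neurons, but not for its normalizer. For bounded shallow models under Gaussian inputs, making up for this costs width $r^{\Theta(r)}$ in the worst case. Any extension of the ZipIt! guarantee to LayerNorm must therefore restrict the models, change the architecture, or assume the redundancy in Eq. 3.

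## References

- J. Ba, J. Kiros, G. Hinton. Layer normalization. arXiv:1607.06450, 2016.
- A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inf. Theory*, 1993.
- C. Bortolotto, F. Ganacim, R. I. Oliveira. Depth separation for neural networks under Gaussian measure. arXiv:2610.28800, 2026.
- A. Daniely. Depth separation for neural networks. *COLT*, 2017.
- *Depth separation and sharp approximation bounds under product distributions.* arXiv:2612.41251.
- R. Eldan, O. Shamir. The power of depth for feedforward neural networks. *COLT*, 2016.
- R. Entezari, H. Sedghi, O. Saukh, B. Neyshabur. The role of permutation invariance in linear mode connectivity of neural networks. *ICLR*, 2022.
- D. Ferbach, B. Goujaud, G. Gidel, A. Dieuleveut. Proving linear mode connectivity of neural networks via optimal transport. *AISTATS*, 2024.
- D. Kane. The Gaussian surface area and noise sensitivity of degree-$d$ polynomial threshold functions. *Computational Complexity*, 2011.
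- H. Mazzawi, X. Gonzalvo, M. Wunder, S. Jerome, B. Dherin. Deep Fusion: efficient network training via pre-trained initializations. *ICML*, 2024.
- Y. Ni et al. Parallel layer normalization for universal approximation. arXiv:2505.13142, 2025.
- Y. Ni et al. Activation-adjacent layer normalization: effects on approximation power. arXiv:2610.21527, 2026.
- G. Stoica, D. Bolya, J. Bjorner, P. Ramesh, T. Hearn, J. Hoffman. ZipIt! Merging models from different tasks without training. *ICLR*, 2024. arXiv:2305.03053.
- M. Telgarsky. Benefits of depth in neural networks. *COLT*, 2016.
- R. Vershynin. *High-Dimensional Probability.* Cambridge University Press, 2018.

## A Proposition 1 Proof

It suffices to show that among any $s+1$ indices, say $1,\dots,s+1$, one satisfies Eq. 2. Let $Q_l$ be the symmetric matrix of the quadratic part of $q_l$, and put $Q_0=I$.

**A Note on Novelty.** Appendix A.1 uses the classical spherical section of an ellipsoid, familiar from proofs of Dvoretzky's theorem. Appendix A.4 is a Gaussian form of the spectral bound for the inner product in communication complexity. The step specific to merging is the cut in Appendix A.2.

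### A.1 Making the Forms Scalar

A quadratic form on an $N$-dimensional Euclidean space is a multiple of $\|x\|^2$ on some subspace of dimension $\lfloor N/2\rfloor$. To see this, order its eigenvalues and let $\lambda$ be a median. For each $i\le N/2$, choose a unit vector with value $\lambda$ in the plane of eigenvectors $i$ and $N+1-i$. These vectors span the required subspace.

Applying this to each form in turn gives $X_j'\subseteq X_j$, of dimension at least $(s+1)^2m$, on which every $Q_l$ is scalar. Now choose $m$-dimensional subspaces $E_j\subseteq X_j'$ in order. Require $E_j$ to be orthogonal to $Q_lE_{j'}$ for all $j'<j$ and $0\le l\le s$. This imposes at most $s(s+1)m$ linear conditions, so it is possible.

Append $m$ independent Gaussian coordinates to $x$, and extend all functions so that they ignore these. Let $E_0$ be the new coordinate space. For isometries $J_j:\mathbb R^m\to E_j$, with $0\le j\le s+1$, we now have
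$$J_j^TJ_{j'}=\delta_{jj'}I,\qquad J_j^TQ_lJ_{j'}=\delta_{jj'}\lambda_{jl}I\quad(1\le l\le s),$$
where $\lambda_{0l}=0$.

### A.2 Choosing the Cut

The $s+1$ vectors $(\lambda_{j1},\dots,\lambda_{js})$ with $j\ge1$ are linearly dependent. Let $c_1,\dots,c_{s+1}$ be the coefficients of a nontrivial relation. Put $c_0=-\sum_{j\ge1}c_j$, and scale so that $\sum_{j\ge0}|c_j|=1$. Then $|c_0|\le1/2$, so some $j^*\ge1$ has $|c_{j^*}|\ge1/(2s+2)$. Write $R=R_{j^*}$, and define
$$U=\sum_j\sqrt{|c_j|}\,J_j,\qquad V=\sum_j\operatorname{sign}(c_j)\sqrt{|c_j|}\,J_j.$$
Then $U^TU=V^TV=I$ and $U^TV=0$. Moreover $U^TQ_lV=0$, and $U^TQ_lU$ is scalar. Since $RJ_j=0$ for $j\ne j^*$,
$$M:=2U^TRV=2c_{j^*}J_{j^*}^TRJ_{j^*},\qquad|\det M|\ge\Big(\frac{\omega}{s+1}\Big)^m.\tag{4}$$

### A.3 The Merge Has Low Rank

Write $x=Ua+Va'+y$, with $y$ orthogonal to both ranges. The three parts are independent, and $a,a'$ are standard Gaussian. Fix $y$. Each $q_l$ then has the form
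$$\lambda_l\|a\|^2+\ell_l\cdot a+(\text{a function of }a'),$$
where $\ell_l$ does not depend on $a'$. So the $i$th term of $g$ is invariant under the orthogonal maps of $a$ that fix a subspace $H_i$ pointwise. This subspace has dimension at most $s+2$ and does not depend on $a'$.

Let $\Pi$ be the Gaussian orthogonal projection onto polynomials in $a$ of degree below $K$. It commutes with orthogonal maps. For almost every $(a',y)$, it therefore sends the $i$th term to a polynomial in the coordinates of $H_i$ and in $\|a_{H_i^\perp}\|^2$. Those of degree below $K$ span at most $K^{s+3}$ dimensions. Hence
$$\Pi g=\sum_{\nu=1}^De_\nu(a)\psi_\nu(a'),\qquad D\le hK^{s+3},$$
with orthonormal $e_\nu$ and $\sum_\nu\mathbb E\psi_\nu^2\le\mathbb E[g^2\mid y]$.

### A.4 The Target Has Small Operator Norm

For fixed $y$, the function $T=e^{\mathrm ix^TRx}$ equals $\zeta(a)\zeta'(a')e^{\mathrm ia^TMa'}$ with $|\zeta|=|\zeta'|=1$. Let $p\le(2\pi)^{-m/2}$ be the Gaussian density on $\mathbb R^m$. The substitution $\xi=Ma'$ and Plancherel's theorem give
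$$\mathbb E_{a'}\big|\mathbb E_a[e_\nu T]\big|^2\le\frac{(2\pi)^{-m/2}}{|\det M|}\,(2\pi)^m\int e_\nu^2p^2\le\frac1{|\det M|}.$$
Apply Cauchy–Schwarz and average over $y$. This yields
$$|\mathbb E[(\Pi g)T]|\le\|g\|\sqrt{hK^{s+3}/|\det M|}.$$

The remainder is $\mathbb E[(g-\Pi g)T]=\mathbb E[g(T-\Pi T)]$. The Hermite expansion gives
$$\|T-\Pi T\|^2\le\frac{\mathbb E\|\nabla_aT\|^2}{K}\le\frac{4\|R\|_F^2}{K}.$$
Adding the two contributions and using Eq. 4 proves Eq. 2. $\square$

## B Theorem 1 Proof

**The Models.** Let $n=\lfloor r/4\rfloor$ and $\omega=n^{1/4}$. Split $x$ into blocks $x_1,\dots,x_k\in\mathbb R^n$. Give model $j$ the $4n$ pre-activations $(x_j,-x_j,\mathbf 1,-\mathbf 1)$ and unit gains, and pad to width $r$ at the end. With $\rho=\|x_j\|^2$, its normalizer is
$$t=\sqrt{3/2+\rho/(2n)}.$$

The third group of neurons outputs $\sigma(1/t+\beta_i)$. The model can thus compute any continuous piecewise linear function of $1/t$ that has $n$ knots and is constant beyond them. Let $f_j$ be the one that interpolates $\cos(\omega\rho)$ at $n$ equally spaced values of $\rho$ spanning $[n-n^{5/8},n+n^{5/8}]$. Then $|f_j|\le1$, and the output weights are $O(\omega n)$.

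Between two knots, $f_j$ lies between its end values. Its error there is at most $\omega$ times the spacing, which is $O(n^{-1/8})$. By Chebyshev's inequality, $\rho$ leaves the interval with probability at most $2n^{-1/4}$. Therefore
$$\|f_j-\cos(\omega\|x_j\|^2)\|=O(n^{-1/8}).\tag{5}$$
Since $|\mathbb Ee^{\mathrm i\lambda\rho}|=(1+4\lambda^2)^{-n/4}$, it follows that $\mathbb Ef_j=o(1)$ and $\|f_j\|^2=\frac12+o(1)$.

**The Lower Bound.** Apply Proposition 1 with $X_j$ the $j$th block, $R_j$ equal to $\omega$ times the projection onto it, and $K=n^3$. The first term in the parentheses of Eq. 2 is $2n^{-3/4}$. The second is $\sqrt h\,n^{-\Omega(n)}$, which is at most $1/n$ when $h\le r^{cr}$ and $c$ is small.

By Eq. 5, at least $k-s$ indices $j$ satisfy $|\langle g,f_j\rangle|\le\eta\|g\|$ for every head $g$, where $\eta=O(n^{-1/8})$. For these indices,
$$\|g-f_j\|^2\ge\|g\|^2-2\eta\|g\|+\|f_j\|^2\ge\|f_j\|^2-\eta^2.$$

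For the last claim, let $F=\frac12(f_1+f_2)$. We may assume $\|g\|\le2$. Independence gives $\langle f_1,f_2\rangle=o(1)$, so $\langle F-g,f_j\rangle=\frac14+o(1)$ for an index $j$ as above. Cauchy–Schwarz gives $\|F-g\|^2\ge\frac18-o(1)$. $\square$

## C Theorem 2 Proof

We approximate each model $f$ to error $O(\delta)$ by a ReLU network without normalization, and then place all these networks under one LayerNorm. Rescaling $\delta$ completes the proof. Since $f$ depends only on $Wx$, we may assume that it has $n\le r$ inputs.

**Smoothing.** We use the rotation argument of Kane (2011). Let $x_\alpha=x\cos\alpha+x'\sin\alpha$ for independent standard Gaussians $x,x'$. For affine $a$ and real $\lambda$, the function $a^2-\lambda^2t^2$ is a trigonometric polynomial of degree at most two along this curve. So $a/t$ is either constant on the curve or takes each value at most four times.

The ReLUs therefore cut the curve into at most $4r$ arcs. On each arc, $f$ has the form $a/t+\text{const}$. It lies in $[-1,1]$, so its variation there is at most $8$.

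Let $N=\lceil r/\delta^2\rceil$ and $\theta=2\pi/N$. The $N$ increments of $f$ over steps of length $\theta$ have the same law, so $\mathbb E|f(x)-f(x_\theta)|\le32r/N$. The $L^2$ contraction $Af(x)=\mathbb E_{x'}f(x_\theta)$ thus satisfies $\|f-Af\|\le8\delta$.

**Sampling Frequencies.** Let $f_0$ equal $f$ on the ball of radius $\sqrt r/\delta$ and zero elsewhere. Then $\|Af-Af_0\|\le\delta$. We have $Af_0(x)=G(x\cos\theta)$, where $G$ is a Gaussian convolution of $f_0$ and
$$|\widehat G(\xi)|\le(2\sqrt r/\delta)^ne^{-\sin^2\theta\,\|\xi\|^2/2}.$$
Since $\sin\theta\ge4/N$, Fourier inversion gives a positive measure $\mu$ with
$$Af_0(x)=\int\cos(\xi\cdot x+\varphi_\xi)\,d\mu(\xi),\qquad\int(1+\|\xi\|)\,d\mu\le B:=(r/\delta)^{C'r}.$$

Discarding the frequencies with $\|\xi\|>B/\delta$ costs at most $\delta$. As in Barron (1993), sampling $\lceil B^2/\delta^2\rceil$ of the rest gives expected squared error at most $\delta^2$. The sampled coefficients sum to at most $B$.

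Interpolate each sampled cosine along its unit direction on $[-B/\delta,B/\delta]$, with mesh at most $(\delta/B)^2$, and extend it by constants. Each interpolant has error $O(\delta/B)$. In total, $O((B/\delta)^5)$ ReLUs approximate $f$ to error $O(\delta)$.

**Freezing the Normalizer.** Let $z(x)\in\mathbb R^H$ list the pre-activations of all $k$ approximants. Use the pre-activations $(z,-z,\lambda,-\lambda)$, gain $\lambda/\sqrt{H+1}$ and zero shifts. The first $H$ features are
$$\frac{\lambda\,\sigma(z)}{\sqrt{H+1+\|z\|^2+\lambda^2}}.$$
By dominated convergence, they tend to $\sigma(z)$ in $L^2$ as $\lambda\to\infty$. $\square$

## D Theorem 3 Proof

Constants here depend on $k,s,\kappa$. Consider a shifted neuron $i$ of model $j$, with shift $\beta$. Let $A=PW_j$, let $w$ be its $i$th row, and put $u=w\cdot x$. Then $1/(2\kappa)\le\|w\|\le\kappa$, and the feature is $\phi=\sigma(u/t+\beta)$. Its kink lies on the zero set of the quadratic
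$$Z=\beta^2t^2-u^2.$$

Fix a smooth $\chi_0$ with values in $[0,1]$ that equals $1$ on $[1,3\kappa]$ and is supported in $[1/2,4\kappa]$. For a large constant $\omega$, define
$$\theta=4\kappa^2\omega r,\qquad\chi(u)=\chi_0(-u/\beta),\qquad T_j=\chi(u)e^{\mathrm i\theta Z}.$$

**The Feature Correlates with $T_j$.** Write $x=y+uw/\|w\|^2$ with $y\perp w$. Except with probability $e^{-r/2}$, we have $\|Ay\|\le2\kappa\sqrt r$. Fix such a $y$, and let $r$ be large.

For $|u|\le4\kappa$ we have $1\le t\le3\kappa$, and the first four $u$-derivatives of $t$ are $O(r^{-1/2})$. Hence $u+\beta t$ is increasing on this range and has a unique zero $u_0$. At that point $\chi=1$ and $Z=0$. On the support of $\chi$ we have $|u|\ge1/4$, and so $1/4\le|Z'|\le9\kappa$.

Let $p$ be the density of $u$, and put $\psi=\chi p\,(u+\beta t)/t$. Its first three derivatives are uniformly bounded, $\psi(u_0)=0$, and $\psi'(u_0)\ge c$. Three integrations by parts give
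$$\mathbb E[\phi T_j\mid y]=\int_{u_0}^\infty\psi e^{\mathrm i\theta Z}\,du=-\frac{\psi'(u_0)}{\theta^2Z'(u_0)^2}+O(\theta^{-3}).$$
The leading term has the same sign for all such $y$. The other $y$ contribute $O(e^{-r/4})$, since $\|\phi\|\le\kappa+1$. Thus
$$|\mathbb E[\phi T_j]|\ge cr^{-2}.\tag{6}$$

**The Merge Does Not.** Choose one shifted neuron in each of any $s+1$ models. Up to an additive constant, $\theta Z=x^TR_jx$, where
$$R_j=\theta(\beta^2A^TA/r-ww^T),\qquad\|R_j\|_F=O(r).$$

Let $W^+$ be the pseudoinverse of the stacked matrix. Let $X_j$ consist of the vectors $W^+z$, where $z$ is supported on block $j$, has mean zero, and vanishes at the chosen neuron. This space has dimension $r-2$, and the other models' weight matrices annihilate it. On it, $w\cdot x=0$ and $\|Ax\|\ge\|x\|/\kappa$, so $x^TR_jx\ge\omega\|x\|^2$.

If $g$ is an affine function of the merged features, then $\chi(u)g\in\mathcal G_h$. Apply Proposition 1 with $K=r^{12}$, and take $\omega$ large enough to overcome $h\le2^r$. For one of the $s+1$ models, every such $g$ satisfies
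$$|\mathbb E[gT_j]|\le r^{-4}\|g\|.\tag{7}$$
Since $|T_j|\le1$, Eqs. 6 and 7 imply $\|g-\phi\|\ge c'r^{-2}$. So no $s+1$ models can each have a shifted feature recovered more accurately than this. That proves (a).

For (b), fix one shifted neuron $i$ per model. The quantity $\mathbb E[f_jT_j]$ is affine in $v_i$, and its slope is bounded below in modulus by Eq. 6. The density of $v_i$ is $\sqrt r/2$. So with probability at least $0.99$, we have $|\mathbb E[f_jT_j]|\ge c''r^{-5/2}$ for all $j$. Since $\|f_j\|=O(\sqrt r)$, Eq. 7 gives the claim in the same way. $\square$

## E Theorem 4 Proof

### E.1 Background

Restrict all networks to the line $x_0+\tau e_1$. A *masked* circuit replaces each ReLU by either the identity or zero. Its values are real analytic in $\tau$ and in the parameters, because every normalizer is at least $1$.

We count square roots by field degree, as in classical constructibility proofs. A finite extension $\mathbb K$ of $\mathbb C(\tau)$ is the function field of a compact Riemann surface. A nonconstant $u\in\mathbb K$ has $[\mathbb K:\mathbb C(u)]$ poles and equally many zeros, counted with multiplicity. It has finitely many critical values. For a divisor $D$, the vector space $\mathcal L(D)$ consists of zero and the functions with $\operatorname{div}u+D\ge0$.

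### E.2 Few Normalizers Give Low Degree

**Lemma 1.** *Every value $u$ of a masked circuit with at most $N$ LayerNorms satisfies $\Phi(\tau,u)=0$ for an irreducible complex polynomial $\Phi(\tau,Y)$ with $\deg_Y\Phi\le2^N$ and $\deg_\tau\Phi\le4^N$.*

*Proof.* All values lie in the field $\mathbb K$ generated by $\tau$ and the normalizers. It has degree at most $2^N$ over $\mathbb C(\tau)$, which bounds $\deg_Y\Phi$.

The inputs lie in $\mathcal L(D_0)$, where $D_0$ is the pole divisor of $\tau$ and has degree at most $2^N$. Suppose all values before some LayerNorm lie in $\mathcal L(D)$, with $D\ge0$. Then $t^2\in\mathcal L(2D)$, so $D'=D+\operatorname{div}t\ge0$. The outputs lie in $\mathcal L(D')$, and $\deg D'=\deg D$. All values so far thus lie in $\mathcal L(D+D')$.

Each LayerNorm therefore at most doubles the degree of the divisor. A nonconstant value has at most $4^N$ poles, which bounds $\deg_\tau\Phi$. For a constant value, take $\Phi=Y-u$. $\square$

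### E.3 The Ensemble Has Full Degree

**Lemma 2.** *Fix masks that keep at least one neuron in every layer of the $k$ models. For some real parameters, the masked ensemble has degree $2^{kL}$ over $\mathbb C(\tau)$.*

*Proof.* Select one kept neuron per layer. Let each layer read only the previously selected value $y$, starting from $y=\tau$. Use the pre-activation $(y+b)e$, where $b$ is a scalar and $e$ has mean zero, squared norm $r$, and a nonzero selected entry. With a suitable gain and zero shift, the selected neuron outputs
$$y'=\frac{y+b}{\sqrt{1+(y+b)^2}}.$$

Choose the $kL$ scalars $b$ one at a time. Let $\mathbb K$ be the field generated by $\tau$ and all values selected so far. All but finitely many real $b$ have two properties.

First, $-b+\mathrm i$ is not a critical value of $y$. Then $1+(y+b)^2$ has a simple zero and is not a square in $\mathbb K$. Adjoining $y'$ therefore doubles the degree.

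Second, no two distinct conjugates of $y$ over $\mathbb C(\tau)$ sum to $-2b$. Then $(y+b)^2$ has as many conjugates as $y$, so it generates the same field. Since $(y+b)^2=y'^2/(1-y'^2)$, we get $y\in\mathbb C(\tau,y')$.

The final field thus has degree $2^{kL}$ and is generated by the last selected values of the $k$ models. By the primitive element theorem, some real linear combination of these values generates it. Choose the output weights accordingly. $\square$

### E.4 The Lower Bound

Put $N=kL-1$. Consider the functions $\tau^iF^j$ with $0\le i\le4^N$ and $0\le j\le2^N$, and let $\Delta$ be their number. For fixed masks, their Gram determinant on $[0,1]$ is analytic in the parameters. By Lemma 2 it is not identically zero, so it vanishes only on a null set. There are finitely many masks.

For almost all parameters, no ReLU input vanishes at $x_0$, because each has its own shift. So $F$ agrees near $\tau=0$ with a masked ensemble for which these $\Delta$ analytic functions are linearly independent. Their Wronskian is then nonzero on some compact interval $I$. We choose $I$ inside $\Omega$ and inside the range where the masks are valid.

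Let $\Phi$ obey the degree bounds of Lemma 1 and have a coefficient vector of norm one. At every point of $I$, the Wronskian bounds below the norm of the first $\Delta$ Taylor coefficients of $\Phi(\tau,F(\tau))$. Its $\Delta$th derivative is bounded above. Both bounds are uniform in $\Phi$. Taylor's theorem and the equivalence of norms on polynomials give
$$\sup_J|\Phi(\tau,F(\tau))|\ge c|J|^{\Delta-1}\tag{8}$$
for all short intervals $J\subseteq I$. After decreasing $c$, this holds for all intervals $J\subseteq I$.

We now count pieces, as in Telgarsky (2016). A masked value that is not identically zero has at most $4^N$ zeros, since they are roots of $\Phi(\tau,0)$ for its irreducible polynomial $\Phi$. Process the ReLUs of $g$ level by level. Each level splits each existing interval into at most $1+4^Nh$ parts. So $g$ equals a masked circuit on some $J\subseteq I$ with
$$|J|\ge|I|(1+4^Nh)^{-\Lambda}.$$

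Let $\Phi$ be the normalized polynomial that Lemma 1 gives for this circuit. We may assume $\sup_\Omega|g-F|\le1$. Then on $J$,
$$|\Phi(\tau,F)|=|\Phi(\tau,F)-\Phi(\tau,g)|\le C'|F-g|.$$
Eq. 8 now proves (a), with $C=\Lambda(\Delta-1)$. $\square$

### E.5 The Upper Bound

**Choosing What to Normalize.** Let matrices $A$ and $B$ have $p$ rows in total. Use the pre-activations $(Az,-Az,\lambda Bz,-\lambda Bz)$ and gain $\lambda/\sqrt p$. As $\lambda\to\infty$, the first group of features tends to
$$\sigma\big(Az/\|Bz\|+\beta\big),\tag{9}$$
locally uniformly where $Bz\ne0$. It therefore suffices to build the network from layers of this form. On a compact set, any coordinate can bypass the ReLU: add a large shift and subtract it in the next affine map.

Write the current features as $S/T$ with a scalar $T>0$, and call the entries of $S$ *registers*. Eq. 9 replaces $T$ by $T'=\|BS\|$ and $S$ by $\sigma(AS+\beta T')$. It can also keep old registers and store $T'$ as a new one. Start with $T=1$, and with registers holding the constant $1$ and all first-layer pre-activations.

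**Running the Models in Sequence.** Suppose a model's current pre-activation is $Y/T_0$, where $Y$ and $T_0\ge1$ are linear in the registers. Take $T'=\|(T_0,PY/\sqrt r)\|$. The model's features are then $\sigma(\gamma\odot PY+\beta T')/T'$, so one layer of the form in Eq. 9 simulates one layer of the model. After $kL$ layers we have $f_j=Y_j/T_j$ for every $j$, with $Y_j$ and $T_j\ge1$ linear in the registers.

**Dividing.** Two more layers per model store the two norms in
$$\frac{\|(T_j,\epsilon(Y_j+1))\|-\|(T_j,\epsilon(Y_j-1))\|}{2\epsilon^2}.$$
As $\epsilon\to0$, this expression tends to $Y_j/T_j$ uniformly on the compact set. A last layer normalizes by the register $1$, which makes the features equal to the registers. The heads then read off the approximations. We have used $k(L+2)+1$ layers and $O(kr)$ registers, which proves (b). $\square$
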